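\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathbf{R}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\KL}{\mathrm{KL}}

\title{Invariant Lipschitz Bandits: A Short Proof of the Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A known symmetry of the reward function makes a Lipschitz bandit easier to learn. For a finite group $\G$ of isometries of a convex body in $\R^d$, Tran and Tran-Thanh showed that their algorithm \texttt{UniformMesh-N} has regret $\tilde{\mathcal O}\big(|\G|^{-1/(d+2)}n^{(d+1)/(d+2)}\big)$ once $n=\Omega(|\G|^{2d+2})$, and that this rate is optimal up to a logarithmic factor. We give short, self-contained proofs of both results. The upper bound needs a single lemma, which follows from the convexity of the set of lexicographically largest points of the orbits. The lower bound is an average over the position of one bump. The statements also become stronger: the upper bound holds, for the same algorithm, as soon as $n/\log n=\Omega(|\G|^{d+1})$, and the lower bound holds for every $n$.

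\medskip
\noindent\textbf{\textit{Keywords---}} Lipschitz Bandits, Symmetry, Convexity.
\end{abstract}

\section{Introduction}

In a stochastic bandit problem, an agent repeatedly selects an arm and sees a noisy reward for that arm alone. When the arms form a continuum, some structure must carry information from one arm to another. The usual choice is Lipschitz continuity of the mean reward, under which the optimal regret over $n$ rounds in dimension $d$ is $n^{(d+1)/(d+2)}$ up to logarithmic factors \cite{Kleinberg,KSU}.

Symmetry carries information between arms that are far apart. If a known finite group $\G$ of isometries preserves the mean reward, then a sample at one arm is as good as a sample at any other point of its orbit. Tran and Tran-Thanh \cite{TT} introduced this model, the Invariant Lipschitz Bandit (ILB), together with the algorithm \texttt{UniformMesh-N}. Their main theorem \cite[Theorem 12]{TT} states that for $n=\Omega(|\G|^{2d+2})$ its regret satisfies
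\begin{equation}\label{eq:original}
\Reg_n\le a_1\left(\frac{\log n}{|\G|}\right)^{\frac1{d+2}}n^{\frac{d+1}{d+2}}+a_2\left(\frac{|\G|}{\log n}\right)^{\frac d{d+2}}n^{\frac d{d+2}} .
\end{equation}
They also give a lower bound of order $|\G|^{-1/(d+2)}n^{(d+1)/(d+2)}$ for $n=\Omega(|\G|^{d+1})$ \cite[Theorem 13]{TT}.

The difficulty in \eqref{eq:original} is to gain the full factor $|\G|$, since an orbit can collapse near a point that some group element fixes. The proof in \cite{TT} passes through eleven auxiliary propositions and lemmas. It constructs a Dirichlet domain, counts mesh points near its boundary and in its interior separately, converts the count into a clique covering of a feedback graph, proves a gap-dependent regret bound, and then removes the gaps. The purpose of this paper is to replace that chain by one lemma and one summation.

\subsection{Our Contributions}

\begin{enumerate}
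\item We give a short proof of the geometric estimate behind \eqref{eq:original} (Lemma \ref{lem:partition}). The lexicographically largest points of the orbits form a convex set, which has a $1/|\G|$ share of the volume. Thickening a convex set in one direction only lengthens each chord by a fixed amount. These two facts suffice, so we never examine the boundary or the faces of a fundamental domain.
\item We deduce \eqref{eq:original} for the same algorithm and the same mesh size by adding up confidence widths (Theorem \ref{thm:upper}). The second term of \eqref{eq:original} disappears, the condition on $n$ is weaker, and the constant is explicit and independent of $\G$.
\item We prove the lower bound for all $n$ (Theorem \ref{thm:lower}). The proof uses no packing and no fundamental domain, and it does not invoke the ensemble theorem of \cite{KSU} on which the original proof rests.
\end{enumerate}

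\subsection{Related Works}

The closest work is \cite{TT}, which contains the only earlier proof of \eqref{eq:original} that we know. The model, the algorithm and the use of a bump repeated along an orbit are taken from there. So is the plan of splitting the arms into $\mathcal O(\delta^{-d}/|\G|+\delta^{-(d-1)})$ sets that share their observations. The algorithm combines uniform discretization \cite{Kleinberg} with the side-observation rule \texttt{UCB-N} \cite{Caron}.

Lexicographic orbit representatives are a standard device for breaking symmetry in combinatorial search and integer programming \cite{CGLR,KP}, and their relation to convex fundamental domains is studied in \cite{VVN}. Estimating a lattice count by a volume and by coordinate projections goes back to Davenport \cite{Davenport}. Lemma \ref{lem:partition} combines these two ideas. In supervised learning, covering numbers of quotient spaces appear in \cite{Sannai} for permutation groups, and \cite{SFHD} compares them with covering numbers of sets of representatives, including lexicographic ones.

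Our statistical tools are standard. Bounding the regret of an optimistic algorithm by a sum of confidence widths is a familiar method; see, e.g., \cite{RVR,Slivkins}. The change of measure in the lower bound is that of Auer et al.\ \cite{ACFS}, with an integral over bump positions in place of their average over arms.

\subsection{Outline}

Section \ref{sec:setup} fixes the notation and the model. Section \ref{sec:upper} states the lemma and the upper bound, and Section \ref{sec:lower} states the lower bound. Section \ref{sec:conclusion} concludes. The three proofs are given in full in Appendices \ref{app:partition}, \ref{app:upper} and \ref{app:lower}.

\section{Preliminary and Problem Setup}\label{sec:setup}

\subsection{Preliminary}

The set of arms $\X\subset\R^d$ is compact and convex, with diameter $L$. As is implicit in \cite{TT}, it has positive volume. We write $\|\cdot\|$ for the Euclidean norm, $\log$ for the natural logarithm, and $[n]=\{1,\dots,n\}$. A \emph{$\delta$-net} is a set $V\subset\X$ whose points are more than $\delta$ apart and such that every arm is within distance $\delta$ of $V$.

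\paragraph{Orbit distance.}
Let $\G$ be a finite group of isometries of $\R^d$ that map $\X$ onto itself. Such maps are affine and preserve volume. Put
\[
\rho(x,y)=\min_{g\in\G}\|x-gy\| .
\]
This function is symmetric, and it depends only on the orbits of $x$ and $y$. The map $\rho(\cdot,y)$ is the distance to the set $\G y$, so it is $1$-Lipschitz.

\paragraph{Two classical inequalities.}
We use the following facts, both of which can be found in \cite{BLM}. \emph{Hoeffding's lemma}: if $Y$ takes values in $[0,1]$, then $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2/8}$ for all $\lambda\in\R$. \emph{Pinsker's inequality}: if $P,Q$ are probability measures and $T$ takes values in $[0,n]$, then $|\E_PT-\E_QT|\le n\sqrt{\KL(P\|Q)/2}$.

\subsection{Problem formulation}

The agent knows $\X$, $\G$ and the horizon $n$. In round $t$ it selects $X_t\in\X$, using the past and possibly an independent random seed. It then receives a reward $Y_t\in[0,1]$, drawn afresh from a distribution attached to $X_t$ with unknown mean $f(X_t)$. With $f^*=\max_\X f$, the regret is
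\[
\Reg_n=\E\sum_{t=1}^n\big(f^*-f(X_t)\big).
\]
An ILB instance satisfies two assumptions.

\begin{assumption}[Lipschitz continuity]
$|f(x)-f(y)|\le\|x-y\|$ for all $x,y\in\X$.
\end{assumption}

\begin{assumption}[Invariance]
$f(gx)=f(x)$ for all $x\in\X$ and $g\in\G$.
\end{assumption}

Together they give
\begin{equation}\label{eq:lip}
|f(x)-f(y)|\le\rho(x,y)\qquad\text{for all }x,y\in\X .
\end{equation}

\section{\texttt{UniformMesh-N} and its regret analysis}\label{sec:upper}

We first partition the arms into few classes that are small in the orbit distance. We then recall the algorithm and state its regret bound. Throughout,
\[
C=2\,d^{(d+1)/2}(L+2)^d .
\]

\subsection{Partition induced by the group action}

\begin{lemma}\label{lem:partition}
For every $0<\delta\le1$, the set $\X$ can be partitioned into
\[
N\le C\delta^{-d}\left(\frac1{|\G|}+\delta\right)
\]
classes such that $\rho(x,y)\le\delta$ whenever $x$ and $y$ are in the same class.
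\end{lemma}

The proof is in Appendix \ref{app:partition}. An arm is classified by the grid cube that contains the lexicographically largest point of its orbit, so we only have to count the cubes that meet one convex set.

Lemma \ref{lem:partition} takes the place of \cite[Lemmas 5 and 11]{TT}. The boundary term there is a sum over as many as $|\G|$ faces, and a further argument is needed to keep its constant independent of $\G$. Here that independence is automatic, because a line meets a convex set in one interval however many faces the set has.

\subsection{The algorithm and the upper bound}

\texttt{UniformMesh-N} plays on a $\delta$-net $V$ and passes each reward to all points of $V$ within distance $2\delta$ of the orbit of the played arm. Thus the rounds up to time $t$ in which $x\in V$ is \emph{observed}, and their number, are
\[
I(x,t)=\{s\le t:\rho(X_s,x)\le2\delta\},\qquad O(x,t)=|I(x,t)| .
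\]
The index of $x$ is $\U(x,t)=\infty$ if $O(x,t)=0$, and otherwise\footnote{The displayed definition of the empirical mean in \cite{TT} omits the division by $O(x,t)$. The proofs there use the average, as we do. The value of $\delta$ in Algorithm \ref{alg} is the one chosen in the proof of \cite[Theorem 12]{TT}.}
\begin{equation}\label{eq:index}
\U(x,t)=\frac1{O(x,t)}\sum_{s\in I(x,t)}Y_s+\sqrt{\frac{2\log n}{O(x,t)}}+3\delta .
\end{equation}

\begin{algorithm}[ht]
\caption{\texttt{UniformMesh-N} \cite{TT}}\label{alg}
\begin{algorithmic}
\State Set $\delta=\big(\frac{\log n}{n|\G|}\big)^{1/(d+2)}$, and let $V$ be any $\delta$-net of $\X$.
\For{$t=1,\dots,n$}
\State Select any $X_t\in V$ that maximizes $\U(\cdot,t-1)$.
\State Observe $Y_t$ and update the indices by \eqref{eq:index}.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every ILB instance and every $n\ge2$, the regret of Algorithm \ref{alg} satisfies
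\begin{equation}\label{eq:upper}
\Reg_n\le17C\left[1+\left(\frac{|\G|^{d+1}\log n}{n}\right)^{\frac1{d+2}}\right]\left(\frac{\log n}{|\G|}\right)^{\frac1{d+2}}n^{\frac{d+1}{d+2}} .
\end{equation}
In particular, for any $b>0$ and $n\ge b|\G|^{2d+2}$, the bound \eqref{eq:original} holds with $a_1=17C(1+b^{-1/(2d+4)})$ and any $a_2\ge0$.
\end{theorem}

The bracket in \eqref{eq:upper} is already bounded when $n/\log n=\Omega(|\G|^{d+1})$. The proof is in Appendix \ref{app:upper}. Its idea is that the $j$th arm played from a class of Lemma \ref{lem:partition} has been observed at least $j-1$ times, so it costs $\mathcal O(\delta+\sqrt{\log n/j})$. The partition is used only in the analysis, and the algorithm never computes it.

\section{Regret Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$, depending only on $\X$, with the following property. For every $\G$, every $n\ge1$ and every strategy, some ILB instance with Bernoulli rewards has
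\[
\Reg_n\ge c\,|\G|^{-\frac1{d+2}}\,n^{\frac{d+1}{d+2}} .
\]
\end{theorem}

The proof is in Appendix \ref{app:lower}. We hide a bump of height and radius $\varepsilon$ along the orbit of a uniformly random point. A given arm lies under the bump with probability $\mathcal O(|\G|\varepsilon^d)$, so the agent cannot locate it while $n|\G|\varepsilon^{d+2}$ is small. Collapsed orbits only lower this probability, and so they need no separate treatment.

\section{Conclusion}\label{sec:conclusion}

Both regret bounds of \cite{TT} reduce to volume estimates. The upper bound comes from the volume of a thickened convex set of orbit representatives, and the lower bound from the volume of a thickened orbit. The two bounds match up to the factor $(\log n)^{1/(d+2)}$ whenever $n/\log n=\Omega(|\G|^{d+1})$. Remark \ref{rem:threshold} shows that the exponent $d+1$ in this condition cannot be lowered for $d\ge2$.

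\appendix
\bigskip
\begin{center}
{\Large Appendix}
\end{center}

\section{The Partition Induced by the Group Action}\label{app:partition}

\begin{proof}[Proof of Lemma \ref{lem:partition}]
\textbf{First step: a convex set of representatives.}
Write $u\succeq0$ if $u=0$ or the first nonzero coordinate of $u$ is positive. The set
\[
K=\{x\in\X:\ x-gx\succeq0\text{ for all }g\in\G\}
\]
contains exactly one point of each orbit in $\X$, namely the lexicographically largest. It is convex, because $\X$ and $\{u:u\succeq0\}$ are convex and each map $x\mapsto x-gx$ is affine.

Let $g\ne g'$. If $y\in gK\cap g'K$, then $g^{-1}y$ and $(g')^{-1}y$ are points of $K$ in the same orbit, so they are equal. Two distinct affine maps agree only on a null set. Hence the $|\G|$ sets $gK\subseteq\X$ overlap in null sets, and
\[
\Vol(K)\le\Vol(\X)/|\G|\le L^d/|\G| .
\]

\textbf{Second step: counting cubes.}
Partition $\R^d$ into half-open grid cubes of side $h=\delta/\sqrt d\le1$. Put two arms in the same class if their representatives in $K$ lie in the same cube. Their orbit distance is then at most $h\sqrt d=\delta$. The number $N$ of classes is the number of cubes that meet $K$, and all these cubes lie in $K+[-h,h]^d$.

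We obtain $K+[-h,h]^d$ from $K$ by adding the coordinate segments $[-h,h]e_1,\dots,[-h,h]e_d$ one at a time. Every set along the way is convex and lies in an axis-parallel cube of side $L+2$. A line parallel to $e_i$ that meets the current set does so in an interval, and adding $[-h,h]e_i$ lengthens that interval by $2h$. The other lines parallel to $e_i$ gain nothing. By Fubini's theorem, each addition increases the volume by at most $2h(L+2)^{d-1}$. Therefore
\[
Nh^d\le\Vol\big(K+[-h,h]^d\big)\le\frac{L^d}{|\G|}+2dh(L+2)^{d-1},
\]
and substituting $h=\delta/\sqrt d$ gives the claim.
\end{proof}

\section{Regret Upper Bound of \texttt{UniformMesh-N}}\label{app:upper}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $\delta\le1$, we may take the $N$ classes of Lemma \ref{lem:partition}. The same lemma for the trivial group gives $|V|\le2C\delta^{-d}$, because each class then holds at most one point of $V$.

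\medskip
\textbf{First step: concentration.}
Fix $x\in V$ and $k\in[n]$. Let $\xi_s=1$ if round $s$ is one of the first $k$ rounds in which $x$ is observed, and $\xi_s=0$ otherwise. Put $M_{x,k}=\sum_{s=1}^n\xi_s(Y_s-f(X_s))$. Each $\xi_s$ is determined before $Y_s$ is drawn. Applying Hoeffding's lemma conditionally in each round gives
\[
\E\exp\Big(\lambda M_{x,k}-\frac{\lambda^2}8\sum_{s=1}^n\xi_s\Big)\le1,
\qquad\text{and hence}\qquad
\E e^{\lambda M_{x,k}}\le e^{\lambda^2k/8}.
\]
Markov's inequality with $\lambda=\pm4\sqrt{2\log n/k}$ yields $\Prob\{|M_{x,k}|>\sqrt{2k\log n}\}\le2n^{-4}$. So the event
\[
\mathcal E=\big\{|M_{x,k}|\le\sqrt{2k\log n}\ \text{ for all }x\in V,\ k\in[n]\big\}
\]
fails with probability at most $2|V|n^{-3}$.

\medskip
\textbf{Second step: the regret of one round.}
Assume $\mathcal E$, and suppose $O(x,t)=k\ge1$. By \eqref{eq:lip}, $|f(X_s)-f(x)|\le2\delta$ for $s\in I(x,t)$. The average in \eqref{eq:index} is therefore within $2\delta+|M_{x,k}|/k$ of $f(x)$, and so
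\begin{equation}\label{eq:sandwich}
f(x)+\delta\le\U(x,t)\le f(x)+5\delta+2\sqrt{\frac{2\log n}{O(x,t)}} .
\end{equation}
The left inequality also holds when $O(x,t)=0$. Taking $v\in V$ within distance $\delta$ of a maximizer of $f$, we get
\begin{equation}\label{eq:optimism}
f^*\le f(v)+\delta\le\U(v,t-1)\le\U(X_t,t-1).
\end{equation}
Now let $t$ be the $j$th round in which the played arm belongs to a given class. The arm $X_t$ was observed in each of the $j-1$ earlier such rounds. If $j\ge2$, then $O(X_t,t-1)\ge j/2$, and \eqref{eq:sandwich} and \eqref{eq:optimism} give
\begin{equation}\label{eq:round}
f^*-f(X_t)\le5\delta+4\sqrt{\frac{\log n}{j}} .
\end{equation}
For $j=1$ this holds as well, since the right-hand side exceeds $1$.

\medskip
\textbf{Third step: summation.}
Let the classes be played $n_1,\dots,n_N$ times. By the Cauchy--Schwarz inequality,
\[
\sum_{i=1}^N\sum_{j=1}^{n_i}j^{-1/2}\le2\sum_{i=1}^N\sqrt{n_i}\le2\sqrt{Nn}.
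\]
Summing \eqref{eq:round} on $\mathcal E$, and bounding the regret by $n$ off $\mathcal E$, we obtain
\[
\Reg_n\le5n\delta+8\sqrt{Nn\log n}+2|V|n^{-2}.
\]
Put $B=C(1+|\G|\delta)\ge1$. The choice of $\delta$ means that $\delta^{-d}\log n=n|\G|\delta^2$. Hence
\[
N\log n\le Bn\delta^2,\qquad
\frac{2|V|}{n^2}\le\frac{4C|\G|\delta}{n^2\log n}\,n\delta\le4Bn\delta .
\]
Thus $\Reg_n\le(5+8\sqrt B+4B)\,n\delta\le17Bn\delta$, which is \eqref{eq:upper}. Finally, if $n\ge b|\G|^{2d+2}$, then $\log n\le\sqrt n$ gives $|\G|^{d+1}(\log n)/n\le b^{-1/2}$. This proves the last assertion.
\end{proof}

\section{Regret Lower Bound for ILB}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For $\varepsilon>0$, let
\[
p=\sup_{x\in\X}\frac{\Vol\{z\in\X:\rho(x,z)<\varepsilon\}}{\Vol(\X)} .
\]

\textbf{First step: a hidden bump.}
We show that some instance has $\Reg_n\ge n\varepsilon/2$, provided that
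\begin{equation}\label{eq:conditions}
\varepsilon\le\tfrac14,\qquad p\le\tfrac14,\qquad n\varepsilon^2p\le\tfrac1{32}.
\end{equation}
For $z\in\X$, the function $f_z(x)=\frac12+\max\{0,\varepsilon-\rho(x,z)\}$ is invariant and $1$-Lipschitz, with maximum $\frac12+\varepsilon$. Let $P_z$ be the joint law of the agent's seed and the $n$ rewards when the rewards are Bernoulli with mean $f_z$. Let $P$ be this law for the constant mean $\frac12$. Let $T_z$ count the rounds with $\rho(X_t,z)<\varepsilon$. By Fubini's theorem, the average of $\E_PT_z$ over $z\in\X$ is at most $np$. Fix $z$ with $\E_PT_z\le np$.

For $0\le u\le\frac14$, we have $\KL\big(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+u)\big)=-\frac12\log(1-4u^2)\le4u^2$. The likelihood ratio of $P$ and $P_z$ is a product over the rounds, so
\[
\KL(P\|P_z)=\E_P\sum_{t=1}^n\KL\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(f_z(X_t))\big)\le4\varepsilon^2\,\E_PT_z\le\tfrac18 .
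\]
Pinsker's inequality gives $\E_{P_z}T_z\le np+n/4\le n/2$. Under $f_z$, every round not counted by $T_z$ costs $\varepsilon$. Hence $\Reg_n\ge n\varepsilon/2$.

\medskip
\textbf{Second step: the choice of $\varepsilon$.}
The set $\{z\in\X:\rho(x,z)<\varepsilon\}$ is covered by $|\G|$ balls of radius $\varepsilon$. Also, the barycenter $o\in\X$ of any orbit is fixed by $\G$, so $\rho(x,z)\ge\big|\|x-o\|-\|z-o\|\big|$. The same set therefore lies in a spherical shell about $o$ with thickness at most $2\varepsilon$ and outer radius at most $L$. It follows that
\[
p\le A\min\{|\G|\varepsilon^d,\ \varepsilon\}
\]
for some $A\ge1$ that depends only on $\X$. Take $\varepsilon=(32A)^{-1}(n|\G|)^{-1/(d+2)}$. Then $\varepsilon$ and $p$ are at most $A\varepsilon\le\frac1{32}$, and $n\varepsilon^2p\le A(32A)^{-(d+2)}\le\frac1{32}$. So \eqref{eq:conditions} holds, and the theorem follows with $c=1/(64A)$.
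\end{proof}

\begin{remark}\label{rem:threshold}
Let $d\ge2$, let $\X$ be the unit ball, and let $\G$ be a finite group of rotations of the first two coordinates. Each orbit lies on a circle of radius at most $1$. For $\varepsilon\le1$, its $\varepsilon$-neighborhood is covered by $\mathcal O(1/\varepsilon)$ balls of radius $2\varepsilon$. Thus $p\le A'\varepsilon^{d-1}$, where $A'\ge1$ depends only on $d$. The value $\varepsilon=(32A')^{-1}n^{-1/(d+1)}$ satisfies \eqref{eq:conditions}, so every strategy has worst-case regret at least a constant times
\[
n^{\frac d{d+1}}=\left(\frac{|\G|^{d+1}}{n}\right)^{\frac1{(d+1)(d+2)}}|\G|^{-\frac1{d+2}}\,n^{\frac{d+1}{d+2}} .
\]
If $n\le|\G|^{\alpha}$ for a fixed $\alpha<d+1$, this exceeds the rate of Theorem \ref{thm:lower} by a positive power of $|\G|$.
\end{remark}

\end{document}
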